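\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Biased influence in networks of Markovian agents:\\ extremal properties of the Peer Assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which social networks respond most to a platform that promotes one of two opinions. The agents are identical Markov chains with linear emulative interaction. It is proved that, among all regular graphs with $N$ nodes, the complete graph (the Peer Assembly) maximizes the expected share of the promoted opinion. This holds for all rates, at all times and from every exchangeable initial condition, and it extends to symmetric stochastic influence matrices. When both spontaneous rates are positive the maximizer is unique, at positive times and in steady state. This answers in the negative a question of Bolzern, Colaneri and De Nicolao on the topology-free invariance of the mean. The same theorem shows that an SIS epidemic on a regular graph, started from one node or from all nodes, dies out stochastically no later than on the complete graph with the same size and total contact rate. Irregular networks are then considered. Under unilateral promotion and i.i.d.\ initial opinions, no agent of any weighted directed network responds more than a member of a Peer Assembly of size $2N-1$, and for $N\ge3$ this size is optimal. When both opinions are emulated, no size linear in $N$ suffices for weighted networks.
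\end{abstract}

\section{Introduction}

A social platform selects the posts that each user sees, and can thereby make one opinion more contagious than another. The experiment reported in \cite{Kramer} showed that such a selection has measurable effects on what users write. The collective outcome may depend on the graph of contacts, which the platform knows and the public does not. An outside observer who wishes to assess a filter therefore needs to know on which networks it is most effective.

Bolzern, Colaneri and De Nicolao \cite{BCD} proposed a model in which this question has a precise meaning. Each agent changes opinion both spontaneously and by emulation, and the platform assigns an emulation intensity to each opinion. For identical agents and equal intensities, they proved that the steady-state mean opinion does not depend on the graph. For unequal intensities, they solved the two-opinion model on the complete graph, which they named the \emph{Peer Assembly}. Their simulations of unilateral promotion gave nearly equal means on complete, small-world and star networks, and they asked whether a topology-free invariance holds under bias too. The difficulty is that the moment equations no longer close, so that one faces a chain with $2^N$ states.

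Several known processes are instances of the two-opinion model. Equal intensities give the noisy voter model \cite{GM}. On a regular graph, unequal intensities give a continuous-time Moran process with selection and mutation. Unilateral promotion gives the SIS epidemic with self-infection \cite{VMC}. For epidemics on general networks, correlation inequalities show that deterministic mean-field equations bound the infection probabilities from above \cite{Donnelly,SK}. Such bounds do not capture extinction or herding, which are due to the finite size of the population.

Exact finite-size comparisons with the complete graph are known when there are no spontaneous changes. In that case, the successive numbers of supporters of an opinion form the same random walk on every connected regular graph. This gives the isothermal theorem on fixation probabilities \cite{LHN}. In the work closest to ours, Haslegrave and Puljiz \cite{HP} conditioned on this walk and bounded the expected number of discordant edges. They deduced that the complete graph has the smallest expected consensus time among regular graphs. With spontaneous changes there is no common walk: the direction of the next jump depends on the number of discordant edges, and conditioning on it distorts the quantity to be bounded.

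The main result of this paper is a comparison that holds for arbitrary spontaneous rates. Let $n(t)$ count the supporters of the promoted opinion on a regular network, and let $n^*(t)$ count them in the Peer Assembly of the same size. If the intensities are $\lambda_1>\lambda_2$ and the two systems have the same exchangeable initial law, then
\[
E[z^{n(t)}]\ge E[z^{n^*(t)}],\qquad \lambda_2/\lambda_1\le z\le 1,\quad t\ge0 .
\]
Near $z=1$ this compares the means. At $z=0$, when $\lambda_2=0$, it compares extinction probabilities. The birth-death chain of \cite{BCD} thus gives the exact worst case over all regular networks.

Our second result concerns unilateral promotion from i.i.d.\ initial opinions on an arbitrary weighted directed network. It determines the smallest Peer Assembly that dominates every agent, in terms of the number of agents and the reciprocity of the links. For two-sided emulation on irregular graphs we obtain a weaker bound, and we show by a weighted example that neither of the two sharp bounds extends to irregular networks in that case.

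As in \cite{HP}, we follow the total weight of the discordant links. The new step is to multiply it by $z^{n}$. The resulting generating function satisfies a closed parabolic inequality in $(t,z)$, because the remaining dependence on the network is through squares. The differential operators involved are of Wright--Fisher type, as in the moment dualities of population genetics \cite{SU}.

Sections 2 and 3 fix the notation and the model. Section 4 proves the comparison theorem and draws its consequences. General topologies are treated in Section 5, and Section 6 discusses what remains open. Two constructions are deferred to the Appendix.

\section{Notation}

A prime denotes transposition, $\mathbf 1$ is the all-ones vector and $e_r$ is the $r$-th unit vector. A matrix is \emph{stochastic} if it is nonnegative with unit row sums, and \emph{Metzler} if its off-diagonal entries are nonnegative. If $G$ is Metzler, then $e^{tG}$ is nonnegative for $t\ge0$. Hence, componentwise,
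\begin{equation}\label{metzler}
\dot u=Gu,\quad \dot v\ge Gv,\quad v(0)\ge u(0)\quad\Longrightarrow\quad v(t)\ge u(t),\quad t\ge 0.
\end{equation}
For a set $A$ we abbreviate $A\cup\{s\}$ and $A\setminus\{r\}$ to $A\cup s$ and $A\setminus r$. A random vector is \emph{exchangeable} if its law is invariant under permutations of the entries. A bar marks steady-state values, and $0^0=1$.

\section{Markovian agents with two opinions}

\subsection{Interaction model}

There are $N\ge2$ agents. Put $x_r=1$ if agent $r$ holds opinion 1 and $x_r=0$ if it holds opinion 2. A \emph{network} is a stochastic matrix $P=[p_{rs}]$, where $p_{rs}$ is the weight that $r$ gives to $s$. The state $x(t)\in\{0,1\}^N$ is a continuous-time Markov chain in which agents switch one at a time:
\begin{equation}\label{rates}
x_r:\ 0\to1\ \text{ at rate }\ a+\lambda_1(Px)_r,\qquad
x_r:\ 1\to0\ \text{ at rate }\ b+\lambda_2\big(1-(Px)_r\big).
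\end{equation}
Its generator is denoted by $\mathcal L$. The spontaneous rates $a,b\ge0$ are called $q_{21},q_{12}$ in \cite{BCD}. If $a,b>0$, the chain is irreducible and has a unique steady state. Diagonal entries of $P$ are allowed, and do not contribute to \eqref{rates}.

Unless stated otherwise, opinion 1 is promoted: $\lambda_1>\lambda_2\ge0$. We set
\[
\delta=\lambda_1-\lambda_2,\qquad \rho=\lambda_2/\lambda_1,\qquad n=\mathbf 1'x,\qquad \pi_r(t)=\Pr\{x_r(t)=1\}.
\]
The promotion is \emph{unilateral} if $\lambda_2=0$.

By a \emph{graph} we mean a simple undirected graph with degrees $d_r\ge1$, with $p_{rs}=1/d_r$ for adjacent $r,s$ and $p_{rs}=0$ otherwise. This is the setting of \cite{BCD}. A network is \emph{weighted undirected} if $p_{rs}=c_{rs}/\sum_uc_{ru}$ for a symmetric nonnegative matrix $[c_{rs}]$. It is \emph{balanced} if $P=P'$. Every regular graph is balanced.

\subsection{The Peer Assembly}

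The Peer Assembly of size $N$ is the network $K_N=(\mathbf 1\mathbf 1'-I)/(N-1)$. As shown in \cite{BCD}, its count $n^*(t)$ is a birth-death chain with birth rate $\alpha_n(N-n)$ and death rate $\beta_nn$, where
\[
\alpha_n=a+\lambda_1\frac{n}{N-1},\qquad \beta_n=b+\lambda_2\frac{N-n}{N-1}.
\]
Let $m_L(t)$ be the expected share of opinion 1 in the Peer Assembly of size $L$, when the initial opinions are independent and equal to 1 with a given probability $\theta_0$. For $a,b>0$, its limit is
\begin{equation}\label{mL}
\bar m_L=\frac{\sum_{k=0}^L k\,\omega_k}{L\sum_{k=0}^L\omega_k},\qquad
\omega_k=\binom Lk\prod_{j=0}^{k-1}\frac{a(L-1)+\lambda_1j}{b(L-1)+\lambda_2(L-1-j)} .
\end{equation}
The size matters most in the herding regime. If $\lambda_2>0$ and $a=b\to0$, then $\bar m_L\to1/(1+\rho^{L-1})$, which is close to $1/2$ for a small bias. In the same limit, the equilibrium in $[0,1]$ of the mean-field equation $\dot m=a-(a+b)m+\delta m(1-m)$ tends to 1.

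\section{Balanced networks}

Let $P$ be balanced and define
\[
W=P-K_N,\qquad w=x'Wx=\frac{n(N-n)}{N-1}-(\mathbf 1-x)'Px .
\]
Thus $w$ is the amount by which the weight of the discordant links falls short of its value in the Peer Assembly. It can have either sign. We assume that
\begin{equation}\label{init}
E[\,w(0)\mid n(0)\,]\ge0,\qquad n^*(0)\text{ has the same law as } n(0).
\end{equation}
The inequality in \eqref{init} holds for every exchangeable $x(0)$. Indeed, since $\mathbf 1'W\mathbf 1=0$, the conditional expectation is then $n(N-n)\operatorname{tr}(P)/(N(N-1))$. It also holds for a single initial supporter $r$, for whom $w=p_{rr}$.

\begin{thm}\label{main}
Let $P$ be balanced, $a,b\ge0$ and $\lambda_1>\lambda_2\ge0$, and assume \eqref{init}. Then, for all $t\ge0$,
\begin{align}
E[z^{n(t)}]&\ge E[z^{n^*(t)}],\qquad \rho\le z\le1, \label{pgf}\\
E[n(t)]&\le E[n^*(t)]. \label{mean}
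\end{align}
If moreover $a,b>0$ and $P\ne K_N$, then \eqref{mean} is strict for every $t>0$ and in steady state.
\end{thm}

\subsection{A closed differential inequality}

Let $\gamma(z)=(1-z)(\lambda_1-\lambda_2/z)$, to be read as $\lambda_1(1-z)$ if $\lambda_2=0$. This function is nonnegative on $[\rho,1]$. Consider the following operators in the variable $z$:
\begin{align*}
\mathcal D&=\frac{z^2\gamma(z)}{N-1}\,\partial_z^2+\big[(1-z)(az+b)-z\gamma(z)\big]\partial_z-aN(1-z),\\
\mathcal M&=\mathcal D-\frac{2(\lambda_1z^2-\lambda_2)}{N-1}\,\partial_z-2az-\frac2z\Big(b+\frac{\lambda_2N}{N-1}\Big).
\end{align*}
Neither depends on $P$.

\begin{lemma}\label{gen}
Let $P$ be balanced and $\lambda_1,\lambda_2\ge0$. For every state $x$ and every $z>0$,
\begin{align}
\mathcal L z^n&=\mathcal Dz^n+\gamma(z)\,wz^n,\label{g1}\\
\mathcal L(wz^n)&\ge\mathcal M(wz^n)+R(x,z),\label{g2}
\end{align}
where, with $v=Wx$,
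\[
R(x,z)=\gamma(z)\,w^2z^n+2\lambda_1z^{n+1}\sum_{r:\,x_r=0}v_r^2+2\lambda_2z^{n-1}\sum_{r:\,x_r=1}v_r^2 .
\]
If $P$ has zero diagonal, \eqref{g2} is an equality.
\end{lemma}

\begin{proof}
Since $W$ is symmetric and $W\mathbf 1=0$,
\begin{equation}\label{sums}
\sum_{r:\,x_r=1}v_r=w,\qquad \sum_{r:\,x_r=0}v_r=-w .
\end{equation}
An agent with $x_r=0$ switches at rate $\alpha_n+\lambda_1v_r$, and its switch changes $w$ by $2v_r+p_{rr}$. An agent with $x_r=1$ switches at rate $\beta_n-\lambda_2v_r$, and its switch changes $w$ by $-2v_r+p_{rr}$. By \eqref{sums},
\begin{align*}
\mathcal Lz^n&=\big[\alpha_n(N-n)-\lambda_1w\big](z^{n+1}-z^n)+\big[\beta_nn-\lambda_2w\big](z^{n-1}-z^n)\\
&=\Big[-a(1-z)(N-n)+\frac{b(1-z)n}{z}-\gamma(z)\frac{n(N-n)}{N-1}+\gamma(z)w\Big]z^n .
\end{align*}
Now $nz^n=z\partial_zz^n$ and $n(N-n)z^n=\big((N-1)z\partial_z-z^2\partial_z^2\big)z^n$, which gives \eqref{g1}.

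A jump from $(w,n)$ to $(w+\Delta,\tilde n)$ changes $wz^n$ by $w(z^{\tilde n}-z^n)+\Delta z^{\tilde n}$. The terms $p_{rr}\ge0$ in $\Delta$ are multiplied by nonnegative rates. Dropping them, we obtain
\[
\mathcal L(wz^n)\ge w\,\mathcal Lz^n+2z^{n+1}\sum_{r:\,x_r=0}(\alpha_n+\lambda_1v_r)v_r-2z^{n-1}\sum_{r:\,x_r=1}(\beta_n-\lambda_2v_r)v_r .
\]
By \eqref{g1} and \eqref{sums}, the right side equals
\[
w\big(\mathcal Dz^n-2\alpha_nz^{n+1}-2\beta_nz^{n-1}\big)+R(x,z).
\]
Substituting $\alpha_n$ and $\beta_n$ shows that the expression in parentheses is $\mathcal Mz^n$.
\end{proof}

We also need a standard form of the parabolic maximum principle. Call an operator $\mathcal A=c_2(z)\partial_z^2+c_1(z)\partial_z+c_0(z)$ \emph{admissible} on $[\rho,1]$ if
\[
c_2\ge0,\qquad c_2(\rho)=c_2(1)=0,\qquad c_1(\rho)\ge0\ge c_1(1),\qquad \sup c_0<\infty .
\]

\begin{lemma}\label{maxp}
Let $\mathcal A$ be admissible, and let $f(t,z)$ be a polynomial in $z$ whose coefficients are $C^1$ functions of $t\ge0$. Suppose that $f(0,\cdot)\ge0$ on $[\rho,1]$, and that $\partial_tf\ge\mathcal Af$ at the points of $(0,\infty)\times[\rho,1]$ where $f<0$. Then $f\ge0$ on $[0,\infty)\times[\rho,1]$. Moreover, $f>0$ at every point of $(0,\infty)\times[\rho,1]$ where $\partial_tf>\mathcal Af$.
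\end{lemma}

\begin{proof}
At a minimum of $f(t,\cdot)$ on $[\rho,1]$, whether interior or not, admissibility gives $c_2\partial_z^2f+c_1\partial_zf\ge0$. Take $\kappa>\sup c_0$ and suppose that $e^{-\kappa t}f$ has a negative minimum on $[0,T]\times[\rho,1]$. It is attained at some $t>0$, and there $\partial_tf\le\kappa f<c_0f\le\mathcal Af$, a contradiction. Hence $f\ge0$. At a zero of $f$ with $t>0$ we then have $\partial_tf\le0\le\mathcal Af$, which proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Introduce the polynomials
\[
F(t,z)=E[z^{n(t)}],\qquad F^*(t,z)=E[z^{n^*(t)}],\qquad H(t,z)=E[w(t)z^{n(t)}].
\]
Lemma \ref{gen}, applied to $P$ and to $K_N$, gives for $z>0$
\begin{equation}\label{pde}
\partial_t(F-F^*)=\mathcal D(F-F^*)+\gamma H,\qquad \partial_tH\ge\mathcal MH+E[R(x(t),z)].
\end{equation}
If $\rho=0$, the first relation extends to $z=0$ by continuity.

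The function $z\gamma(z)$ is nonnegative on $[\rho,1]$ and vanishes at both ends. The first-order coefficient of $\mathcal D$ is therefore $(1-\rho)(a\rho+b)\ge0$ at $\rho$, and $0$ at $1$. Passing to $\mathcal M$ adds $2\lambda_2(1-\rho)/(N-1)\ge0$ at $\rho$, and $-2\delta/(N-1)<0$ at $1$. Both zero-order coefficients are nonpositive, so both operators are admissible. When $\rho=0$, the zero-order coefficient of $\mathcal M$ may be given any value at $z=0$: since $w=0$ when $n=0$, we have $H(t,0)=0$, and Lemma \ref{maxp} requires nothing at that point.

On $[\rho,1]$ we have $R\ge0$, and $H(0,\cdot)\ge0$ by \eqref{init}. Lemma \ref{maxp} yields $H\ge0$. Since $F-F^*$ vanishes at $t=0$ and $\gamma H\ge0$, a second application yields \eqref{pgf}. Hence the polynomial
\[
U(t,z)=\frac{F(t,z)-F^*(t,z)}{1-z}
\]
is nonnegative on $[\rho,1]$. As $U(t,1)=E[n^*(t)]-E[n(t)]$, this proves \eqref{mean}.

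Now let $a,b>0$, $P\ne K_N$ and $t>0$. Because $W\neq0$ and $W\mathbf 1=0$, some entry $W_{rs}$ with $r\ne s$ is nonzero. In the state $x=e_s$ we have $x_r=0$ and $v_r=W_{rs}$, so $R(e_s,1)>0$. This state has positive probability, and the last part of Lemma \ref{maxp} gives $H(t,1)>0$. Divide the first relation in \eqref{pde} by $1-z$ and let $z\to1$. The result is
\[
\partial_tU(t,1)=-\frac{2\delta}{N-1}\,\partial_zU(t,1)+(\delta-a-b)\,U(t,1)+\delta H(t,1).
\]
If $U(t,1)$ were zero, then $U\ge0$ would force $\partial_tU(t,1)\le0$ and $\partial_zU(t,1)\le0$, contradicting this identity. Thus $U(t,1)>0$.

Finally, the limits $\bar H$ and $\bar U$ as $t\to\infty$ are nonnegative on $[\rho,1]$ and satisfy the same relations with zero time derivatives. The argument just given shows that $\bar H(1)>0$ and then that $\bar U(1)>0$.
\end{proof}

\begin{rem}
No further positive values of $z$ can be included in \eqref{pgf}. Let $P\neq K_N$ have zero diagonal, and start from $x=e_s$ with $s$ as above. Then $w(0)=0$, and Lemma \ref{gen} gives $F-F^*=\frac12t^2\gamma(z)R(e_s,z)+O(t^3)$ with $R(e_s,z)>0$. For small $t>0$ this is negative at any given $z>0$ outside $[\rho,1]$.
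\end{rem}

\subsection{Feedback policies and epidemics}

The first consequence is that personalization and feedback do not overcome the bound.

\begin{corollary}\label{feedback}
In the setting of Theorem \ref{main}, let the platform give each agent $r$ its own intensities, with $0\le\lambda_1^{[r]}(t)\le\lambda_1$ and $\lambda_2^{[r]}(t)\ge\lambda_2$. They may be any bounded predictable functions of the history of the network. Then $E[n(t)]\le E[n^*(t)]$ for all $t$, where $n^*$ has the constant intensities $\lambda_1,\lambda_2$.
\end{corollary}

\begin{proof}
Fix $T$, and let $V(t,x)=E[n(T)\mid x(t)=x]$ under the constant intensities. The system \eqref{rates} is attractive, so $V$ is nondecreasing in $x$ \cite[Section III.2]{Liggett}. The policy can only lower the upward rates and raise the downward ones. Hence $V(t,x(t))$ is a supermartingale under the policy, and $E[n(T)]\le E[V(0,x(0))]\le E[n^*(T)]$.
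\end{proof}

\begin{corollary}\label{sis}
Consider the SIS epidemic on a graph with $N$ nodes and maximum degree $d_{\max}$, with infection rate $\beta>0$ per edge, recovery rate $b>0$ and self-infection rate $a\ge0$. Let the initial infected set be exchangeable or a single node. Compare it with the epidemic on the complete graph with $N$ nodes that has infection rate $\beta d_{\max}/(N-1)$ per edge, and the same $a$, $b$ and initial set. At every time, the expected number of infected nodes is at least as large on the complete graph. If $a=0$, the extinction times satisfy
\[
\Pr\{T_{\rm graph}>t\}\le\Pr\{T_{\rm complete}>t\},\qquad t\ge0 .
\]
\end{corollary}

\begin{proof}
Put $p_{rs}=1/d_{\max}$ on the edges and $p_{rr}=1-d_r/d_{\max}$. This network is balanced, and \eqref{rates} with $\lambda_1=\beta d_{\max}$ and $\lambda_2=0$ is the given epidemic. Apply \eqref{mean}, and apply \eqref{pgf} at $z=0$.
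\end{proof}

\subsection{Unbiased influence}

Without bias the means coincide, and the Peer Assembly is extremal for the variance.

\begin{proposition}\label{var}
Let $P$ be balanced and $\lambda_1=\lambda_2=\lambda$, and assume \eqref{init}. Then $E[n(t)]=E[n^*(t)]$ and $\operatorname{Var}[n(t)]\le\operatorname{Var}[n^*(t)]$ for all $t\ge0$.
\end{proposition}

\begin{proof}
At $z=1$ the operator $\mathcal M$ now reduces to multiplication by a constant. Hence \eqref{g2} gives $E[w(t)]\ge0$. The count increases at rate $\alpha_n(N-n)-\lambda w$ and decreases at rate $\beta_nn-\lambda w$, so
\[
\mathcal Ln=aN-(a+b)n,\qquad \mathcal Ln^2=-2\Big(a+b+\frac\lambda{N-1}\Big)n^2+\ell(n)-2\lambda w,
\]
where $\ell$ is affine and independent of $P$. The means therefore agree. The difference $V=\operatorname{Var}[n^*]-\operatorname{Var}[n]$ satisfies $\dot V=-2\big(a+b+\lambda/(N-1)\big)V+2\lambda E[w]$ with $V(0)=0$, so it is nonnegative.
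\end{proof}

In particular, the steady-state variance formula of \cite{BCD} is an upper bound on every regular graph.

\section{Networks with general topology}

In this section the initial opinions are independent, with $\pi_r(0)=\theta_0$ for all $r$. We use the classical set-valued duality of spin systems \cite[Section III.4]{Liggett}. With $y_r=1-x_r$, the rates \eqref{rates} give
\[
\mathcal Ly_r=-ay_r+b(1-y_r)+\sum_sp_{rs}\big[\lambda_2(y_s-y_r)+\delta(y_ry_s-y_r)\big].
\]
Agents switch one at a time and $y_s^2=y_s$. Hence $u(t,A)=E[\prod_{r\in A}y_r(t)]$ solves $\partial_tu=\mathcal Gu$ with $u(0,A)=(1-\theta_0)^{|A|}$, where
\begin{equation}\label{dual}
\begin{split}
\mathcal Gu(A)=\sum_{r\in A}\Big\{&-a\,u(A)+b\big[u(A\setminus r)-u(A)\big]\\
&+\sum_sp_{rs}\Big(\lambda_2\big[u((A\setminus r)\cup s)-u(A)\big]+\delta\big[u(A\cup s)-u(A)\big]\Big)\Big\}.
\end{split}
\end{equation}
The Metzler matrix $\mathcal G$ generates a chain $A(t)$ of sets of agents, killed at rate $a|A|$. Let $\hat E_r$ denote expectation for this chain started at $\{r\}$, with killed paths contributing zero. Then
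\begin{equation}\label{rep}
1-\pi_r(t)=\hat E_r\big[(1-\theta_0)^{|A(t)|}\big].
\end{equation}
We write $S(A)=\sum_{r,s\in A}p_{rs}$ for the internal weight of $A$.

\subsection{Unilateral promotion}

For $\eta\in[0,1]$, call a network \emph{$\eta$-reciprocal} if $p_{sr}\ge\eta\,p_{rs}$ for all $r,s$. Every network is $0$-reciprocal, and balanced networks are $1$-reciprocal. For a graph, $\eta$ can be taken as the smallest ratio between the degrees of two adjacent nodes.

\begin{thm}\label{uni}
Let $\lambda_1>\lambda_2=0$, $a,b\ge0$ and $\eta\in[0,1]$, and let $L\ge2$ be an integer.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{size}
L\ge1+\frac{2(N-1)}{1+\eta},
\end{equation}
then $\pi_r(t)\le m_L(t)$ for every $\eta$-reciprocal network with $N$ agents and i.i.d.\ initial opinions, every agent $r$ and every $t\ge0$.
\item[(ii)] Suppose that $N\ge3$, $a,b>0$ and \eqref{size} fails. Then some $\eta$-reciprocal network with $N$ agents has $\bar\pi_1>\bar m_L$ for all sufficiently small $\lambda_1>0$.
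\end{enumerate}
\end{thm}

Thus $L=2N-1$ works for every network. On balanced networks $L=N$ works, and the bound holds for each agent separately.

\begin{proof}
We prove (i) here, and (ii) in the Appendix. Write $\lambda=\lambda_1$. For a set $A$, put
\[
k=|A|,\qquad f_s=\sum_{r\in A}p_{rs},\qquad B=\sum_{s\notin A}f_s=k-S(A),
\]
\[
\hat w=S(A)-\frac{k(k-1)}{L-1}=\frac{k(L-k)}{L-1}-B .
\]
The dual chain adds each $s\notin A$ at rate $\lambda f_s$, and removes each element of $A$ at rate $b$. As in Lemma \ref{gen},
\begin{equation}\label{d1}
\mathcal Gz^k=\hat{\mathcal D}z^k+\lambda(1-z)\hat wz^k,\qquad
\hat{\mathcal D}=\frac{\lambda z^2(1-z)}{L-1}\partial_z^2+\big[(1-z)(b-\lambda z)-az\big]\partial_z .
\end{equation}

Let $\Delta_s^+$ and $\Delta_r^-$ be the changes of $\hat w$ caused by adding $s$ and by removing $r$. First,
\begin{equation}\label{rem}
\sum_{r\in A}\Delta_r^-=-2\hat w+\sum_{r\in A}p_{rr}\ge-2\hat w .
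\end{equation}
Next, we claim that
\begin{equation}\label{add}
\sum_{s\notin A}f_s\Delta_s^+\ge-\frac{2k}{L-1}\,\hat w .
\end{equation}
Condition \eqref{size} implies $L\ge N$. If $k=0$ or $k=N$, the left side of \eqref{add} is zero and $\hat w\ge0$, so the claim holds. Let $1\le k<N$. Reciprocity gives $\Delta_s^+\ge(1+\eta)f_s-2k/(L-1)$, and \eqref{size} gives
\[
(1+\eta)(L-k)=(1+\eta)(L-1)-(1+\eta)(k-1)\ge2(N-k).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{s\notin A}f_s\Delta_s^+\ge\frac{(1+\eta)B^2}{N-k}-\frac{2kB}{L-1}
\ge\frac{2B^2}{L-k}-\frac{2kB}{L-1}
=-\frac{2k\hat w}{L-1}+\frac{2\hat w^2}{L-k},
\]
which proves \eqref{add}.

For $0<z\le1$, relations \eqref{d1}--\eqref{add} give
\[
\mathcal G(\hat wz^k)=\hat w\,\mathcal Gz^k+\lambda z^{k+1}\sum_{s\notin A}f_s\Delta_s^++bz^{k-1}\sum_{r\in A}\Delta_r^-\ge\hat{\mathcal M}(\hat wz^k),
\]
where the term $\lambda(1-z)\hat w^2z^k\ge0$ has been dropped and
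\[
\hat{\mathcal M}=\hat{\mathcal D}-\frac{2\lambda z^2}{L-1}\partial_z-\frac{2b}z .
\]
Both $\hat{\mathcal D}$ and $\hat{\mathcal M}$ are admissible on $[0,1]$, with the earlier convention at $z=0$. The polynomial $\hat H(t,z)=\hat E_r[\hat w(t)z^{k(t)}]$ satisfies $\hat H(0,z)=p_{rr}z\ge0$ and $\hat H(t,0)=0$, and $\partial_t\hat H\ge\hat{\mathcal M}\hat H$ for $0<z\le1$. By Lemma \ref{maxp}, $\hat H\ge0$.

It follows from \eqref{d1} that $\hat F(t,z)=\hat E_r[z^{k(t)}]$ satisfies $\partial_t\hat F\ge\hat{\mathcal D}\hat F$ on $[0,1]$. For the network $K_L$, the function $\hat w$ vanishes identically, so the corresponding polynomial $\hat F^*$ satisfies $\partial_t\hat F^*=\hat{\mathcal D}\hat F^*$. Both polynomials equal $z$ at $t=0$, and Lemma \ref{maxp} gives $\hat F\ge\hat F^*$. Set $z=1-\theta_0$ and use \eqref{rep}.
\end{proof}

\subsection{Two-sided emulation}

For arbitrary bias, Theorem \ref{main} can be transferred to an irregular graph by splitting its nodes until the network becomes balanced. The idea of comparing a process with its lift is familiar from percolation \cite{BS}. We add an elementary lower bound.

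\begin{thm}\label{graphs}
Let $a,b\ge0$ and $\lambda_1>\lambda_2\ge0$. Consider a graph with minimum degree $d$ and i.i.d.\ initial opinions. Let $g$ be the greatest common divisor of the degrees, and let $L=\sum_rd_r/g$. Then, for all $t\ge0$,
\[
m_{d+1}(t)\le\min_r\pi_r(t),\qquad \frac{\sum_rd_r\pi_r(t)}{\sum_rd_r}\le m_L(t).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Replace each agent $r$ by $d_r/g$ copies, and let each copy of $r$ give weight $gp_{rs}/d_s$ to each copy of $s$. For adjacent $r,s$ this weight is $g/(d_rd_s)$, so the new network is balanced and has $L$ agents. Let $\tilde{\mathcal G}$ and $\tilde u$ be its analogues of $\mathcal G$ and $u$. For a set $\tilde A$ of copies, let $A$ be the set of agents represented in it, and put $v(t,\tilde A)=u(t,A)$.

We check that $\tilde{\mathcal G}v(\tilde A)\le\mathcal Gu(A)$. If $r$ has one copy in $\tilde A$, that copy contributes exactly the $r$-th term of \eqref{dual}. If $r$ has $j\ge2$ copies, they contribute $jT_r$, where
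\[
T_r=-a\,u(A)+\lambda_1\sum_sp_{rs}\big[u(A\cup s)-u(A)\big].
\]
The function $u(t,\cdot)$ is nonnegative and nonincreasing under inclusion. Hence $jT_r\le T_r$, and $T_r$ is at most the $r$-th term of \eqref{dual}.

Thus $\partial_tv\ge\tilde{\mathcal G}v$. Also $v(0,\cdot)\ge\tilde u(0,\cdot)$, because $|A|\le|\tilde A|$. By \eqref{metzler}, $v\ge\tilde u$, so each copy of $r$ holds opinion 1 with probability at least $\pi_r(t)$. Average over the copies and apply \eqref{mean}.

\emph{Lower bound.} For $0\le k\le d+1$, let $v_k(t)$ be the probability that $k$ given members of $K_{d+1}$ all hold opinion 2. Put $v_k=v_{d+1}$ for larger $k$, and $v(t,A)=v_{|A|}(t)$. For a set $A$ of $k\ge1$ nodes of the given graph,
\[
\mathcal Gv(A)=-akv_k+\big(bk+\lambda_2S(A)\big)(v_{k-1}-v_k)+\delta\big(k-S(A)\big)(v_{k+1}-v_k).
\]
Since $v_k$ is nonincreasing in $k$, this expression is nondecreasing in $S(A)$. Moreover, $S(A)\le k(k-1)/d$. For $k\le d+1$, substituting this bound gives exactly $\dot v_k$. For $k>d+1$, the expression equals $-akv_{d+1}\le\dot v_{d+1}$. Hence $\partial_tv\ge\mathcal Gv$. As $v(0,\cdot)\ge u(0,\cdot)$, \eqref{metzler} gives $u(t,\{r\})\le v_1(t)=1-m_{d+1}(t)$.
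\end{proof}

The lower bound is attained by disjoint cliques of size $d+1$, and the upper bound by the complete graph. The size $L$ can be of order $N^2$. The next result, proved in the Appendix, shows that for weighted networks no size linear in $N$ is possible. In particular, balance cannot be dropped from Theorem \ref{main}, nor $\lambda_2=0$ from Theorem \ref{uni}.

\begin{proposition}\label{counter}
Let $N=4k$ with $k\ge2$, and let $L$ be an integer with $2\le L<N^2/8$. There are a connected weighted undirected network with $N$ agents, and rates $a=b>0$ and $\lambda_1>\lambda_2>0$, such that $\bar\pi_r>\bar m_L$ for every agent $r$.
\end{proposition}

\begin{example}
The question in \cite{BCD} arose from the rates $a=b=\lambda_1=1$ and $\lambda_2=0$. With $N=100$, the estimated means were $0.6167$, $0.6085$ and $0.6152$ on the complete, small-world and star graphs.

For these rates, \eqref{mL} gives $\bar m_2=3/5$. Theorem \ref{uni}, applied to complete graphs, shows that $\bar m_L$ is nondecreasing in $L$. Stationarity of $E[n^*]$ and Jensen's inequality give $0\le1-2\bar m_L+\frac L{L-1}\bar m_L(1-\bar m_L)$, so the limit of $\bar m_L$ is at most $(\sqrt5-1)/2$. By Theorems \ref{uni} and \ref{graphs}, every agent of every graph with $N$ nodes satisfies
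\[
0.6\le\bar\pi_r\le\bar m_{2N-1}<0.6181 .
\]
The mean does depend on the topology, since by Theorem \ref{main} every incomplete regular graph lies strictly below $\bar m_N$. For these rates, however, the whole possible range is narrower than $0.02$. This explains why the dependence was hard to see in simulation.
\end{example}

\section{Discussion and concluding remarks}

The Peer Assembly was introduced in \cite{BCD} as a case that can be solved. The results above show that it is also the extreme case among balanced networks of a given size. From an exchangeable start, it has the largest mean under promotion and the largest variance without bias. In the epidemic setting it has the longest survival. By Corollary \ref{feedback}, an observer who knows only the size of a balanced network, the spontaneous rates, the exchangeable initial law and limits on the intensities can compute the largest expected share attainable by any filtering policy. The computation involves a chain with $N+1$ states.

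All the results concern two opinions and identical agents. For irregular networks, Theorem \ref{uni} is optimal for individual agents, but it leaves open the best bound on the population average. We do not know whether, under unilateral promotion, the complete graph maximizes this average among all graphs with $N$ nodes. For fixed $N$ and $a,b>0$, this is true in steady state when $\lambda_1$ is small. Indeed, in expansion \eqref{exp} below a graph has $\chi_r\ge2/(N-1)$, with equality for all $r$ only if it is complete.

\section*{Appendix}

Throughout the Appendix, $q=a+b$, and $C_{rs}$ is the steady-state covariance of $x_r$ and $x_s$. For $a,b>0$, the steady state is a smooth function of the intensities.

\begin{proof}[Proof of Theorem \ref{uni}(ii)]
Let $P$ have zero diagonal, and write $\lambda=\lambda_1$ and $\theta=a/q$. Since $\mathcal Lx_r=a-qx_r+\lambda(1-x_r)(Px)_r$, stationarity gives
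\begin{align*}
q(\bar\pi_r-\theta)&=\lambda\sum_sp_{rs}\big[(1-\bar\pi_r)\bar\pi_s-C_{rs}\big],\\
2qC_{rs}&=\lambda\operatorname{Cov}\big((1-x_r)(Px)_r,\,x_s\big)+\lambda\operatorname{Cov}\big(x_r,\,(1-x_s)(Px)_s\big),\qquad r\ne s .
\end{align*}
At $\lambda=0$ the opinions are independent with mean $\theta$. Therefore
\[
\bar\pi_r=\theta+\frac{\lambda\theta(1-\theta)}q+O(\lambda^2),\qquad
C_{rs}=\frac{\lambda\theta(1-\theta)^2}{2q}(p_{rs}+p_{sr})+O(\lambda^2),\quad r\neq s.
\]
Put $\chi_r=\sum_sp_{rs}(p_{rs}+p_{sr})$. Substitution in the first equation yields
\begin{equation}\label{exp}
\bar\pi_r=\theta+\theta(1-\theta)\Big[\frac\lambda q+\frac{\lambda^2}{q^2}\Big(1-2\theta-\frac{1-\theta}2\chi_r\Big)\Big]+O(\lambda^3).
\end{equation}
For $K_L$ we have $\chi_r=2/(L-1)$. Now take the network with
\[
p_{1s}=\frac1{N-1},\qquad p_{s1}=\frac\eta{N-1},\qquad p_{su}=\frac{1-p_{s1}}{N-2}\qquad(s,u\ge2,\ s\ne u).
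\]
It is $\eta$-reciprocal, and $\chi_1=(1+\eta)/(N-1)$. If \eqref{size} fails, then $\chi_1<2/(L-1)$, and \eqref{exp} gives $\bar\pi_1>\bar m_L$ for small $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $P$ be a connected weighted undirected network, and let $\nu$ be the probability vector with $\nu'P=\nu'$. Take $a=b=q/2$, $\lambda_2=1$ and $\lambda_1=1+\delta$. Stationarity of the means reads
\begin{equation}\label{resp}
(qI+I-P)\big(\bar\pi-\tfrac12\mathbf 1\big)=\delta h,\qquad h_r=\sum_sp_{rs}\Pr\{x_r=0,\ x_s=1\}.
\end{equation}
At $\delta=0$, put $\tau^q_{rs}=(4/q)\Pr\{x_r=0,\ x_s=1\}=(1-4C_{rs})/q$. Stationarity of the covariances gives
\begin{equation}\label{meet}
\tau^q_{rr}=0,\qquad(1+q)\tau^q_{rs}=1+\frac12\sum_u\big(p_{ru}\tau^q_{us}+p_{su}\tau^q_{ru}\big),\quad r\ne s .
\end{equation}
For $q=0$, these are the equations for the mean meeting times $\tau_{rs}$ of two random walkers, one of which, chosen at random, moves at each step. By connectedness the walkers meet almost surely. The system is therefore nonsingular, and $\tau^q\to\tau$ as $q\to0$. Also $q(qI+I-P)^{-1}\to\mathbf 1\nu'$. From \eqref{resp} we obtain, for every $r$,
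\[
\lim_{q\to0}\frac{\partial\bar\pi_r}{\partial\delta}\Big|_{\delta=0}=\frac{N_{\rm eff}-1}4,\qquad
N_{\rm eff}=1+\sum_{u,s}\nu_up_{us}\tau_{us}.
\]
This $N_{\rm eff}$ is the effective population size of Allen et al.\ \cite{Allen}, who found weighted graphs with $N_{\rm eff}>N$. For $K_L$ one has $\tau_{rs}=L-1$ for $r\ne s$, so $N_{\rm eff}=L$. At $\delta=0$ all means equal $1/2$. It therefore suffices to find a network with $N_{\rm eff}>L$, and then to choose first $q$ and next $\delta$ small enough.

We use a variant of the Star of Islands of \cite{Allen}, with two scales of small weights. There are $2k$ core agents, and $2k$ outer agents arranged in $k$ couples. A core agent spreads weight $1-\varepsilon$ evenly over the other core agents, and weight $\varepsilon$ evenly over the outer agents. An outer agent gives weight $1-\varepsilon^2$ to its partner, and spreads $\varepsilon^2$ evenly over the core. Multiplying the core rows of $P$ by $\varepsilon$ gives a symmetric matrix. So the network is weighted undirected, and the core has $\nu$-mass $\varepsilon/(1+\varepsilon)$.

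Let $\tau_c$, $\tau_m$, $\tau_p$ and $\tau_o$ be the meeting times of two core agents, a mixed pair, two partners, and two outer agents in different couples. Equations \eqref{meet} with $q=0$ become
\[
\tau_p=1+\varepsilon^2\tau_m,\qquad \tau_o=\tau_m+\varepsilon^{-2},\qquad
\tau_c=\frac{(2k-1)(1+\varepsilon\tau_m)}{1+(2k-2)\varepsilon},
\]
\[
(\varepsilon+\varepsilon^2)\tau_m=2+\varepsilon\Big(\frac{\tau_p}{2k}+\frac{k-1}k\tau_o\Big)+\varepsilon^2\frac{2k-1}{2k}\tau_c .
\]
Keeping only the term in $\tau_o$ on the right of the last equation gives $\varepsilon^2\tau_m\ge(k-1)/(1+k\varepsilon)$. Hence, as $\varepsilon\to0$,
\[
\varepsilon^2\tau_m\ge k-1-o(1),\qquad \tau_p\ge k-o(1),\qquad \varepsilon\tau_c\ge(2k-1)(k-1)-o(1).
\]
It follows that
\[
N_{\rm eff}=1+\frac{(1-\varepsilon)\varepsilon\tau_c+2\varepsilon^2\tau_m+(1-\varepsilon^2)\tau_p}{1+\varepsilon}\ge2k^2-o(1)=\frac{N^2}8-o(1),
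\]
which exceeds $L$ for small $\varepsilon$.
\end{proof}

\end{document}
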